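# The optimal John constant for Plateau-quasi-minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** David and Semmes proved that quasi-minimizers of perimeter are bi-John domains, and Machefert extended their theorem up to the boundary for Plateau's problem in co-dimension one. We determine how the John constant depends on the quasi-minimality constant $Q$, for large $Q$. When the two prescribed outer phases are John domains with regular boundary, it is at most $Q^{CQ}$. In dimension $N\ge3$ it can be as large as $Q^{Q/C}$, already for a flat boundary condition. In these dimensions, the John regularity theorem therefore has no version with polynomial, or even exponential, constants.

## 1. Introduction

A quasi-minimizer of perimeter is a set from whose boundary one cannot remove some area without creating at least $1/Q$ times as much. David and Semmes [DS] characterized these sets as the bi-John domains with Ahlfors regular boundary. Labourie and Teplitskaya [LT] treated quasiminimal sets with more than two complementary components. Machefert [Mac] extended the characterization of [DS] up to the boundary for Plateau's problem.

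Since it is a characterization, this regularity cannot be improved qualitatively. What remains is the size of the constants. The Ahlfors regularity constants in [Mac, Section 3] are polynomial in $Q$. The John condition is reached in [Mac] through [DS, Theorem 6.1], with no rate. We show that the correct rate in dimension at least three is $\exp(\Theta(Q\log Q))$.

**Plateau-quasi-minimizers and main result.** Throughout, $\mathcal D\subset\mathbb R^N$ is a bounded domain and $\mathcal C$ is a non-empty open convex set with $\overline{\mathcal C}\subset\mathcal D$. The boundary constraint $E_0\subset\mathcal D$ is an open set of finite perimeter. The outer phases are
$$\mathcal A^+=E_0\setminus\overline{\mathcal C},\qquad \mathcal A^-=(\mathcal D\setminus\overline{E_0})\setminus\overline{\mathcal C}.$$

**Definition 1.1** (Plateau-quasi-minimizer, [Mac]). A *competitor* is a Borel set $\Omega\subset\mathcal D$ of finite perimeter in $\mathcal D$ with $\Omega\setminus\overline{\mathcal C}=\mathcal A^+$. It is a *$Q$-Plateau-quasi-minimizer* if, for every competitor $\Omega'$,
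$$\mathcal H^{N-1}\big((\partial^*\Omega\setminus\partial^*\Omega')\cap\mathcal D\big)\le Q\,\mathcal H^{N-1}\big((\partial^*\Omega'\setminus\partial^*\Omega)\cap\mathcal D\big).$$

The two phases of a competitor are represented by the open sets
$$\Omega^+=\{x\in\mathcal D:\ |B(x,r)\setminus\Omega|=0\text{ for some }r>0\},$$
$$\Omega^-=\{x\in\mathcal D:\ |B(x,r)\cap\Omega|=0\text{ for some }r>0\}.$$

**Definition 1.2** (John constant). Let $W$ be open and $J\ge1$. A *$J$-carrot in $W$ from $z$* is a $1$-Lipschitz curve $\gamma$, defined on $[0,\ell]$ or on $[0,\infty)$, such that $\gamma(0)=z$ and $B(\gamma(t),t/J)\subset W$ for all $t>0$.

The *John constant* $J(W)$ is the infimum of the $J$ for which every point of $W$ is joined to one common center by a $J$-carrot. If $J(W)<\infty$, then $W$ is a *John domain*.

In [DS] the curves are parametrized differently, and one constant bounds both their speed and their aperture. That constant lies between $J(W)^{1/2}$ and $2J(W)$, so the convention does not affect our results. We study
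$$\mathcal J(Q)=\sup\big\{\max\big(J(\Omega^+),J(\Omega^-)\big):\ \Omega\text{ is a $Q$-Plateau-quasi-minimizer}\big\}.$$

**Definition 1.3** (Hypothesis J). The triple $(\mathcal D,\mathcal C,E_0)$ satisfies *Hypothesis J* if $\mathcal A^\pm$ are non-empty John domains, $\partial\mathcal A^\pm=\partial^*\mathcal A^\pm$, and there is $M$ such that $\mathcal H^{N-1}(\partial\mathcal A^\pm\cap B(x,r))\le Mr^{N-1}$ for all balls.

**Theorem 1.4** (Optimal John constant). *In both statements, $C$ depends only on $(\mathcal D,\mathcal C,E_0)$.*

*(i) If $N\ge2$ and Hypothesis J holds, then $\mathcal J(Q)\le Q^{CQ}$ for all $Q\ge2$.*

*(ii) Let $N\ge3$ and $E_0=\mathcal D\cap\{x_N>g(x_1,\dots,x_{N-1})\}$, where $g$ is Lipschitz and its graph meets $\mathcal C$. Then $\mathcal J(Q)\ge Q^{Q/C}$ for all $Q\ge C$.*

For instance, both parts apply when $N\ge3$, $\mathcal C=B(0,1)$, $\mathcal D=B(0,2)$ and $g=0$. In that case $\log\mathcal J(Q)$ is comparable to $Q\log Q$ for large $Q$.

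The lower bound comes from the following example in the whole space. It therefore limits the interior theory as well.

**Theorem 1.5** (A room behind a sieve). *Let $N\ge3$. For every integer $m\ge2$ there is an open polyhedral set $\Omega_m$, equal to $\{x_N>1\}$ outside $[-1,1]^N$, with the following properties, where $C=C(N)$.*

*(a) If $\Omega'$ has locally finite perimeter and $\Omega'\Delta\Omega_m$ is bounded, then*
$$\mathcal H^{N-1}(\partial^*\Omega_m\setminus\partial^*\Omega')\le Cm\,\mathcal H^{N-1}(\partial^*\Omega'\setminus\partial^*\Omega_m).$$

*(b) Every ball $B(z,r)$ with $z\in\partial\Omega_m$ contains a ball of radius $r/C$ in $\Omega_m$ and one in its complement.*

*(c) There are two points of $\Omega_m\cap[-2,2]^N$, at distance at least $1/2$ from $\partial\Omega_m$, such that every curve joining them in $\Omega_m$ comes within $(2/m)^m$ of $\partial\Omega_m$.*

**Comments on the hypotheses.** Hypothesis J holds whenever $\mathcal A^\pm$ are Lipschitz domains. It differs from Hypothesis H of [Mac], which asks that $\mathcal A^\pm$ be domains of isoperimetry, with Ahlfors regularity and a form of Condition B along the prescribed surface. If these last two properties are required along all of $\partial\mathcal A^\pm$, then Hypothesis J follows from [DS, Theorem 6.1]. We do not claim (i) under Hypothesis H alone. The example needs $N\ge3$, and we do not claim that (i) is sharp in the plane.

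**Comments on the proof.** In the example, a room of unit size is joined to a half-space by a tree of channels, whose width is halved at each generation. Every $m$ generations we close half of the channels, which keeps the total area of the tree of order $m$. The room tolerates an opening of total area $1/m$, so we can do this $\log_2m$ times. This gives about $m\log_2m$ generations.

For the upper bound, call a set *thin* in a ball if it fills at most one third of it. A Hardy inequality shows that the part of the boundary where a phase is thin at $n$ scales has area of order at most $e^{-cn/Q}$, up to a power of $Q$. Suppose now that a part of $\Omega^+$ communicates with the rest only through very narrow passages. These two parts and $\Omega^-$ are three disjoint sets, so one of them is thin in every ball. Counting the thin scales produces a test function that contradicts quasi-minimality.

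To our knowledge, neither bound of Theorem 1.4 was known. The proof of the John condition in [DS] relies on approximation of the boundary by hyperplanes, as explained in [KKLS]. Ours uses neither this nor uniform rectifiability. The closest examples are those of [BK] and [SWZ], where a Poincaré or trace inequality holds in a domain that is not John. The sieves in [SWZ] consist of isolated balls, and so are not quasi-minimal.

Several of our tools are adapted from earlier work. Lemma 2.2 is a version of the trace estimates [DS, Lemma 7.12] and [SZ, Theorem 1.3], with the constants made explicit. The averaging over lines in Lemma 3.1 follows Davies' approach to Hardy inequalities [Da] and the use of lines to control non-flat scales in [CKN, FOR]. The exponential test functions are in the spirit of Agmon [Ag].

**Notations.** We write $A^{(1)}$ for the set of density points of $A$, $\partial^*A$ for its essential boundary and $\chi_A$ for its indicator function. We set $P(A,W)=\mathcal H^{N-1}(\partial^*A\cap W)$, $P(A)=P(A,\mathbb R^N)$, $\|Df\|=|Df|(\mathbb R^N)$ and $\omega_N=|B(0,1)|$. For a ball or cube $B$, $tB$ is its concentric dilate. Unless stated otherwise, $C$ depends only on $N$.

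## 2. Preliminary

### 2.1. Classical facts on sets of finite perimeter

We use freely the coarea formula, the isoperimetric and Sobolev inequalities, and the Poincaré and trace inequalities in balls and boxes; see [AFP, Mag]. By Federer's theorem, a set of locally finite perimeter has density $0$, $1/2$ or $1$ at $\mathcal H^{N-1}$-almost every point. If $\phi$ is Lipschitz with compact support, and $A$ has finite perimeter near that support, then
$$|D(\phi\chi_A)|=\chi_A|\nabla\phi|\,dx+|\phi|\,\mathcal H^{N-1}\llcorner\partial^*A.\tag{2.1}$$

**Lemma 2.1.** *Let $\Omega$ be a $Q$-Plateau-quasi-minimizer and $A\in\{\Omega,\mathcal D\setminus\Omega\}$. Every $X\subset A\cap\overline{\mathcal C}$ of finite perimeter satisfies $P(X)\le(Q+1)P(X,A^{(1)})$.*

*Proof.* Consider the competitor $\Omega'=\Omega\Delta X$. By Federer's theorem and the additivity of densities, up to $\mathcal H^{N-1}$-null sets in $\mathcal D$,
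$$\partial^*\Omega\setminus\partial^*\Omega'=\partial^*X\cap\partial^*A,\qquad \partial^*\Omega'\setminus\partial^*\Omega=\partial^*X\cap A^{(1)}.$$
These two sets partition $\partial^*X$, so the claim follows from Definition 1.1. ∎

### 2.2. Trace inequalities

**Lemma 2.2.** *Let $W$ be an open set of locally finite perimeter, and let $X\subset W$ be bounded and of finite perimeter. Assume that from each $z\in\partial^*X\cap\partial^*W$ there is a $J$-carrot $\gamma$ in $W$ such that $X$ fills at most half of one of the balls $B(\gamma(t),t/J)$. Let $Z\subset\partial^*W$ be a Borel set with $\mathcal H^{N-1}(Z\cap B(x,r))\le Mr^{N-1}$ for all balls. Then*
$$\mathcal H^{N-1}(Z\cap\partial^*X)\le CJ^{N-1}M\,P(X,W).$$

*Proof.* At almost every $z\in Z\cap\partial^*X$, both $X$ and $W$ have density $1/2$, so $W\setminus X$ has density $0$. Since $B(\gamma(t),t/J)\subset W\cap B(z,2t)$, the proportion of this ball filled by $X$ tends to $1$ as $t\to0$. By continuity, $X$ fills exactly half of one such ball $B_z$.

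The radius $r_z$ of $B_z$ satisfies $r_z^{N-1}\le CP(X,B_z)$, and its center is within $Jr_z$ of $z$. In particular the radii are bounded. Vitali's lemma gives disjoint balls $B_i$ among the $B_z$, of radii $r_i$, such that the balls $6JB_i$ cover all these points $z$. Hence
$$\mathcal H^{N-1}(Z\cap\partial^*X)\le M\sum_i(6Jr_i)^{N-1}\le CJ^{N-1}M\,P(X,W).\qquad∎$$

**Definition 2.3.** Let $K\ge2$ and let $U$ be open with $\overline U\subset\mathcal D$. A set $\Omega\subset\mathcal D$ of finite perimeter in $\mathcal D$ has *property $T(K)$ in $U$* if
$$P(X)\le K\,P(X,A^{(1)})$$
for $A\in\{\Omega,\mathcal D\setminus\Omega\}$ and every $X\subset A\cap U$ of finite perimeter.

**Proposition 2.4.** *Assume Hypothesis J. There are $r_0>0$ and $C_0\ge2$, depending only on $(\mathcal D,\mathcal C,E_0)$, such that every $Q$-Plateau-quasi-minimizer has property $T(C_0Q)$ in $U=\{d(\cdot,\mathcal C)<r_0\}$.*

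*Proof.* Let $a^\pm$ be the centers of $\mathcal A^\pm$. Choose $r_0$ so that $\overline U\subset\mathcal D$ and $d(a^\pm,\mathcal C)\ge2r_0$. By the Arzelà–Ascoli theorem, every point of $\overline{\mathcal A^\pm}$ is joined to $a^\pm$ by a $J_0$-carrot, with $J_0$ and the lengths of the parameter intervals uniformly bounded. After increasing $J_0$, the last ball of each carrot misses $U$. Lemma 2.2 then gives $K_0$ such that
$$P(Y)\le K_0P(Y,\mathcal A^\pm)\quad\text{for all }Y\subset\mathcal A^\pm\cap U\text{ of finite perimeter}.$$

Let $X\subset\Omega\cap U$, and split it into $X_1=X\cap\mathcal A^+$ and $X_2=X\cap\overline{\mathcal C}$. Since $\mathcal A^+\subset\Omega^{(1)}$ is open, $P(X_1)\le K_0P(X,\Omega^{(1)})$. By Lemma 2.1,
$$P(X_2)\le(Q+1)P(X_2,\Omega^{(1)})\le(Q+1)\big(P(X,\Omega^{(1)})+P(X_1)\big).$$
Adding the two estimates proves the claim for $A=\Omega$.

The set $\Sigma=\partial E_0\cap(\mathcal D\setminus\overline{\mathcal C})$ lies in $\partial\mathcal A^+$, so it is Lebesgue negligible. The same argument therefore applies to $\mathcal D\setminus\Omega$, with $\mathcal A^-$ in place of $\mathcal A^+$. ∎

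Under Hypothesis J we have $\Sigma\subset\partial^*\mathcal A^+$, and hence every competitor satisfies
$$\Omega^\pm\setminus\overline{\mathcal C}=\mathcal A^\pm.\tag{2.2}$$

### 2.3. Density estimates

Until the end of Section 4.1, we only assume that $\Omega$ has property $T(K)$ in $U$. This assumption is invariant under translations and dilations. Set
$$\Gamma=U\setminus(\Omega^+\cup\Omega^-),\qquad\mu=\mathcal H^{N-1}\llcorner(\partial^*\Omega\cap U).$$
We repeat the standard density argument (see [Mac, Section 3]) to record the constants.

**Lemma 2.5.** *Let $A\in\{\Omega,\mathcal D\setminus\Omega\}$ and $B(x,r)\subset U$. Then*
$$\mu(B(x,r))\le P(A\cap B(x,r))\le CKr^{N-1}.\tag{2.3}$$
*If moreover $x\in\Gamma$, then*
$$|A\cap B(x,r)|\ge\omega_N(r/K)^N,\qquad\mu(B(x,r))\ge C^{-1}(r/K)^{N-1}.\tag{2.4}$$

*Proof.* For $s\le r$, property $T(K)$ gives
$$P(A\cap B(x,s))\le K\,\mathcal H^{N-1}(A^{(1)}\cap\partial B(x,s)).$$
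This proves (2.3). If $x\in\Gamma$, the function $m(s)=|A\cap B(x,s)|$ is positive, and the isoperimetric inequality yields $N\omega_N^{1/N}m^{1-1/N}\le Km'$ almost everywhere. Integration gives the first part of (2.4). The second follows from the relative isoperimetric inequality. ∎

Consequently $\Gamma=\partial^*\Omega\cap U$, and inside $U$ the sets $\Omega^+$ and $\Omega^-$ consist exactly of the density points of the two phases. By the coarea formula,
$$\|Df\|\le K\,|Df|(\Omega^\pm)\tag{2.5}$$
for every non-negative $f\in BV(\mathbb R^N)$ that has compact support in $U$ and vanishes outside $\Omega^\pm$.

## 3. Counting thin scales

### 3.1. A Hardy inequality

For a Borel set $A\subset\mathbb R^N$, define
$$\theta_A(x,r)=\frac{|A\cap B(x,r)|}{|B(x,r)|},\qquad\rho_A(x)=\inf\{r>0:\ \theta_A(x,r)<2/5\}\in[0,\infty].$$
The next lemma requires no regularity of $A$. What matters is that $2/5<1/2$.

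**Lemma 3.1.** *If $f\in BV(\mathbb R^N)$ is non-negative and vanishes outside $A$, then*
$$\int_A\frac f{\rho_A}\,dx\le5\,\|Df\|.$$

*Proof.* By the coarea formula, we may assume that $f=\chi_X$ for a Borel set $X\subset A$ of finite volume and perimeter. Let $\sigma$ be the uniform probability measure on $\mathbb S^{N-1}$. Set
$$a(x,e)=\sup\{s\ge0:\ x+te\in X\text{ for a.e. }t\in(0,s)\},\qquad\ell(x,e)=a(x,e)+a(x,-e).$$

Suppose that $\theta_A(x,r)<2/5$. Polar coordinates give $\sigma(\{e:a(x,e)\ge r\})<2/5$. Thus $\ell(x,e)<2r$ on a set of directions of measure at least $1/5$. It follows that
$$\frac1{\rho_A(x)}\le10\int\frac{d\sigma(e)}{\ell(x,e)}.$$

Fix $e$. Almost every line parallel to $e$ meets $X$, up to a null set, in finitely many bounded intervals with disjoint closures. The integral of $1/\ell(\cdot,e)$ over each of them equals $1$. By the slicing theorem [AFP, Theorem 3.103], the number of intervals, integrated over the lines, equals $\frac12|D\chi_X\cdot e|(\mathbb R^N)$. Hence $\int_Xdx/\ell(x,e)\le P(X)/2$, and Fubini's theorem concludes. ∎

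### 3.2. Exponential integrability

Let $\psi$ be equal to $1$ on $[0,1/3]$, to $0$ on $[2/5,1]$, and affine in between. For $0<a\le1$, set
$$\psi_A(x,r)=\psi(\theta_A(x,r)),\qquad u_A(x,a)=\int_a^1\psi_A(x,r)\,\frac{dr}r.$$
Thus $u_A(x,a)$ is a Lipschitz substitute for the number of scales between $a$ and $1$ at which $A$ is thin around $x$. Since $\theta_A(\cdot,r)$ is $N/r$-Lipschitz, the next lemma applies to $\psi_A$ with $b=15N$.

**Lemma 3.2.** *Let $g:\mathbb R^N\times[a,1]\to[0,1]$ be continuous. Assume that $g(\cdot,r)$ is $b/r$-Lipschitz and that $g(x,r)=0$ for $r<\rho_A(x)$. Then $u=\int_a^1g(\cdot,r)\,dr/r$ is $b/a$-Lipschitz, and*
$$|\nabla u|\le\frac b{\rho_A}\ \text{ a.e.},\qquad e^{\beta u}\le1+\frac1{\rho_A}\ \text{ for }0\le\beta\le1.$$

*Proof.* We have $\nabla u=\int_a^1\nabla_xg\,dr/r$ almost everywhere. Since $g\ge0$, its gradient vanishes at every zero of $g$ where it exists. Hence $|\nabla u|\le b/\max(a,\rho_A)$. The last claim follows from $u\le\log^+(1/\rho_A)$. ∎

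**Proposition 3.3.** *Let $0<\beta\le1/(150NK)$, $0<a<1$ and $\overline B(x,2)\subset U$. Then*
$$\int_{B(x,1)}\exp\big(\beta u_{\Omega^\pm}(\cdot,a)\big)\,d\mu\le CK^2.$$

*Proof.* Write $A=\Omega^\pm$ and $u=u_A(\cdot,a)$. Let $\eta\ge0$ be $1$-Lipschitz, equal to $1$ on $B(x,1)$ and to $0$ outside $B(x,2)$. Set $f=\eta e^{\beta u}\chi_A$. By (2.5), (2.1) and Lemma 3.2,
$$\|Df\|\le K\int_{A\cap B(x,2)}\Big(1+\frac1{\rho_A}\Big)+15N\beta K\int_A\frac f{\rho_A}.$$
Lemma 3.1 and (2.3) bound the first term by $CK^2$. Lemma 3.1 bounds the second by $75N\beta K\|Df\|\le\frac12\|Df\|$. Hence $\|Df\|\le CK^2$, and the claim follows from (2.1). ∎

## 4. The John constant up to the boundary

In this section $\delta(x)=d(x,\mathbb R^N\setminus\Omega^+)$.

### 4.1. Passages cannot all be narrow

The following proposition is the main step of the upper bound.

**Proposition 4.1.** *There are $C_1,C_2\ge1$, depending only on $N$, with the following property. Let $\Omega$ have property $T(K)$ in $U$, let $\Lambda\ge K$, and set*
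$$R=\Lambda^{C_1},\qquad\varepsilon=\Lambda^{-C_2K}.$$
*Suppose that $\delta(x_0)\ge3\lambda>0$. Let $V$ be the connected component of $\{\delta>\varepsilon\lambda\}\cap B(x_0,R\lambda)$ that contains $x_0$. Then the following two statements cannot both hold:*

*(a) $B(x,10\lambda)\subset U$ for all $x\in V$;*

*(b) $\int|f|\le\Lambda\lambda\|Df\|$ for all $f\in BV(\mathbb R^N)$ vanishing outside $V$.*

*Proof.* Normalize $x_0=0$ and $\lambda=1$, and assume (a) and (b). We use the parameters
$$\beta=\frac cK,\qquad L=\Lambda^p,\qquad R=L^2,\qquad n=qK\log\Lambda,\qquad\tau=e^{-3n},\qquad\varepsilon=\tau^2.$$
The constants $c,p,q$ depend only on $N$ and will be chosen at the end, in this order. For now we require $c\le1/(150N)$, $L\ge4$ and $n\ge60N$. The constants $C$ below do not depend on $c,p,q$. We write
$$V_s=\{d(\cdot,V)<s\},\qquad\kappa=K^{N+1}R^Ne^{-\beta n}.$$

*Step 1. A covering of the boundary.* Let $u_\pm=u_{\Omega^\pm}(\cdot,\varepsilon)$. Call a point $z$ of the compact set $\Gamma\cap\overline{V_1}$ *good* if $u_+(z)<n$ and $u_-(z)<n$, and *bad* otherwise.

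Since $\int_\varepsilon^\tau dr/r=3n$, a good point has a radius $r_z\in(\varepsilon,\tau)$ at which both $\theta_{\Omega^+}(z,r_z)$ and $\theta_{\Omega^-}(z,r_z)$ exceed $1/3$. For a bad point, set $r_z=\varepsilon$. By compactness and Vitali's lemma, we can select finitely many disjoint balls $B_i=B(z_i,r_i)$, with $r_i=r_{z_i}$, such that the balls $3B_i$ cover $\Gamma\cap\overline{V_1}$. They lie in $V_2$. We call $i$ good or bad according to $z_i$.

By the relative isoperimetric inequality,
$$r_i^{N-1}\le C\mu(B_i)\quad\text{for good }i.\tag{4.1}$$
If $i$ is bad, one of $u_\pm$ is at least $n-15N$ throughout $B_i$, by Lemma 3.2. Then (2.4) gives
$$r_i^{N-1}\le CK^{N-1}e^{-\beta n}\int_{B_i}\big(e^{\beta u_+}+e^{\beta u_-}\big)\,d\mu.$$
The set $V_2$ is covered by $CR^N$ unit balls centered in $V_2$. Proposition 3.3 and Lemma 2.5 therefore give
$$\sum_{i\text{ bad}}r_i^{N-1}\le C\kappa,\qquad\mu(V_2)+\sum_ir_i^{N-1}\le CK^NR^N.\tag{4.2}$$

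*Step 2. Splitting $\Omega^+$.* Set
$$F=V\setminus\bigcup_i\overline{4B_i},\qquad G=\Omega^+\setminus F.$$
Then $\overline F\subset\Omega^+$. Moreover $B(0,2)\subset F$, because $\delta(0)\ge3$ and $4\tau<1$.

If $x\in\partial V\cap B(0,R)$, then $\delta(x)=\varepsilon$. So $x$ is at distance $\varepsilon$ from a point of $\Gamma\cap\overline{V_1}$, and it lies in one of the open balls $4B_i$. It follows that
$$\partial F\cap B(0,R)\subset\bigcup_i\partial(4B_i),\qquad P(F)\le CK^NR^N.\tag{4.3}$$
In $U$, the essential boundary of $G$ is the disjoint union of $\Gamma$ and $\partial^*F$.

*Step 3. Two weights that agree on the good spheres.* We count the thin scales of $F$ and $G$, from scale $1$ downwards, and stop when the total reaches $n$. Precisely, let $\zeta(t)=\min(1,(n-t)_+)$ and $s=u_F+u_G$, and define
$$v_A(x)=\int_\tau^1\psi_A(x,r)\,\zeta(s(x,r))\,\frac{dr}r,\qquad A\in\{F,G\}.$$
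Since $s(\cdot,r)$ is $30N/r$-Lipschitz, Lemma 3.2 applies to $v_A$ with $b=45N$. As $\partial_rs=-(\psi_F+\psi_G)/r$, we have
$$v_F(x)+v_G(x)=\int_0^{s(x,\tau)}\zeta(t)\,dt\le n-\tfrac12,\tag{4.4}$$
with equality whenever $s(x,\tau)\ge n$.

The sets $F$, $G$ and $\Omega^-$ are disjoint, so in every ball one of them has density at most $1/3$. Therefore
$$s(x,\tau)+u_{\Omega^-}(x,\tau)\ge3n.$$
If $i$ is good and $x\in\overline{4B_i}$, then $u_{\Omega^-}(x,\tau)\le u_-(z_i)+60N\le2n$. Thus equality holds in (4.4) at such a point.

Now set
$$\varphi_F=e^{-\beta v_F},\qquad\varphi_G=e^{-\beta(n-1/2-v_G)}.$$
These functions take values in $(0,1]$ and satisfy
$$\varphi_F=\varphi_G\ \text{ on }\overline{4B_i}\text{ for good }i,\qquad|\nabla\varphi_A|\le45N\beta\,\frac{\varphi_A}{\rho_A}\ \text{ a.e.}\tag{4.5}$$
Since $v_G$ is $45N/\tau$-Lipschitz, $\varphi_G$ varies by at most a factor $C$ on each $\overline{4B_i}$.

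*Step 4. Using the trace inequality.* Let
$$\eta(x)=(1-d(x,V))_+\,\big(e^{-|x|/L}-e^{-L}\big)_+.$$
This function is $2$-Lipschitz, takes values in $[0,1]$, and vanishes outside $V_1\cap B(0,R)$. Set $f_A=\eta\varphi_A\chi_A$ for $A\in\{F,G\}$, and
$$\mathcal E=\|Df_F\|+\|Df_G\|,\qquad I=\sum_{A\in\{F,G\}}\int_A|\nabla(\eta\varphi_A)|,\qquad\mathcal T=\int\eta\varphi_G\,d\mu.$$
These quantities are finite. By (2.1) and (4.3),
$$\mathcal E\le I+\mathcal T+\sum_i\int_{\partial(4B_i)}\eta(\varphi_F+\varphi_G)\,d\mathcal H^{N-1}.$$

The bad spheres contribute at most $C\kappa$. If $i$ is good, $x\in\partial(4B_i)$ and $y\in B_i$, then
$$\eta(x)\varphi_F(x)=\eta(x)\varphi_G(x)\le C\eta(y)\varphi_G(y)+10\tau.$$
By (4.1), this sphere contributes at most $C\int_{B_i}\eta\varphi_G\,d\mu+C\tau r_i^{N-1}$. The $B_i$ are disjoint and $\tau\le e^{-\beta n}$, so (4.2) yields
$$\mathcal E\le I+C\mathcal T+C\kappa.$$

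Next we apply (2.5) to
$$f_F+f_G=\eta\varphi_G\chi_{\Omega^+}+\eta(\varphi_F-\varphi_G)\chi_F.$$
Its total variation is at least $I+\mathcal T$. By (4.3) and (4.5), its jumps inside $\Omega^+$ occur only on bad spheres, and they have size at most $1$. Hence $I+\mathcal T\le K(I+C\kappa)$. Altogether, for some $C_3=C_3(N)$,
$$\mathcal E\le C_3K(I+\kappa).\tag{4.6}$$

*Step 5. Using the Hardy inequality.* By (4.5) and Lemma 3.1,
$$\sum_{A\in\{F,G\}}\int_A\eta|\nabla\varphi_A|\le225N\beta\,\mathcal E.$$
On $F$ we have $|\nabla\eta|=(\eta+e^{-L})/L$. Assumption (b), applied to $f_F$, gives
$$\int_F\varphi_F|\nabla\eta|\le\frac\Lambda L\,\mathcal E+CR^Ne^{-L}.$$
Finally, by Lemma 3.2,
$$\int_G\varphi_G|\nabla\eta|\le Ce^{-\beta n}\int_{G\cap V_1}\Big(1+\frac1{\rho_G}\Big)\le C\kappa.$$
For the last inequality, apply Lemma 3.1 to $(2-d(\cdot,V))_+\chi_G$. Its total variation is at most $|V_2|+2\mu(V_2)+2P(F)\le CK^NR^N$. We have proved that
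$$I\le\Big(225N\beta+\frac\Lambda L\Big)\mathcal E+C\kappa+CR^Ne^{-L}.\tag{4.7}$$

*Step 6. Conclusion.* Fix $c$ with $225NC_3c\le1/4$, and take $p$ so large that $L\ge4C_3\Lambda^2$. This is possible with $p$ depending only on $N$, because $\Lambda\ge2$. Since $K\le\Lambda\le L$, (4.6) and (4.7) give
$$\mathcal E\le CK\big(\kappa+R^Ne^{-L}\big)\le C\Lambda^{(3N+2)p-cq}+CL^{2N+1}e^{-L}.$$

On the other hand, $B(0,2)\subset F$ implies that $v_F=0$ on $B(0,1)$. Thus $f_F\ge1/2$ on that ball, and Sobolev's inequality gives $\mathcal E\ge1/C$. Choosing $p$ and then $q$ large yields a contradiction. The proposition follows with $C_1=2p$ and $C_2=6q$. ∎

### 4.2. Construction of the John curves

We now assume Hypothesis J, and let $\Omega$ be a $Q$-Plateau-quasi-minimizer with $Q\ge2$. Take $U$, $r_0$ and $K=C_0Q$ from Proposition 2.4, and set $\lambda_0=r_0/10$. In this subsection, $C$ may depend on $(\mathcal D,\mathcal C,E_0)$.

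**Lemma 4.2.** *There is $H\le Q^{CQ}$ with the following property. If $0<\lambda\le\lambda_0$ and $\delta(x)\ge3\lambda$, then $x$ is joined to a point $y$ by a curve of length at most $H\lambda$ on which $\delta\ge\lambda/H$. Here either $y\in\mathcal A^+$, or else $\lambda<\lambda_0$ and $\delta(y)\ge6\lambda$.*

*Proof.* Take $\Lambda=C_4K^N$, with $C_4$ large depending on $(\mathcal D,\mathcal C,E_0)$. Let $R,\varepsilon,V$ be as in Proposition 4.1 with $x_0=x$. We claim that $V$ contains a point $y$ as in the statement.

Suppose not. By (2.2), $V\subset\overline{\mathcal C}$, so (a) holds. If $\lambda=\lambda_0$, then (b) holds too, because $\int|f|\le\operatorname{diam}(\mathcal D)\|Df\|$ for $f$ vanishing outside $\mathcal D$.

If $\lambda<\lambda_0$, then $\delta<6\lambda$ on $V$. For each $x'\in V$, the ball $B=B(x',7\lambda)$ contains a ball of radius $\lambda$ centered on $\Gamma$. By (2.4), $\Omega^-$ fills a proportion at least $(7K)^{-N}$ of $B$. If $f$ vanishes outside $V$, it vanishes on $\Omega^-$, and Poincaré's inequality gives
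$$\int_B|f|\le CK^N\lambda\,|Df|(B).$$
Summing over a maximal $\lambda$-separated set of points $x'\in V$ proves (b). In both cases we contradict Proposition 4.1, and the claim follows.

A maximal $\varepsilon\lambda/4$-separated subset of $V$ has at most $C(R/\varepsilon)^N$ points. Since $V$ is connected, we can join $x$ to $y$ by a polygonal line with at most $C(R/\varepsilon)^N$ vertices, all in $V$, and with edges shorter than $\varepsilon\lambda/2$. On this line $\delta\ge\varepsilon\lambda/2$. We may therefore take $H=C(R/\varepsilon)^N\le Q^{CQ}$. ∎

*Proof of Theorem 1.4 (i).* Let $x\in\Omega^+$. Set $\lambda_1=\min(\delta(x)/3,\lambda_0)$ and $\lambda_{j+1}=\min(2\lambda_j,\lambda_0)$. Starting from $x$, apply Lemma 4.2 successively at these scales until a point $y\in\mathcal A^+$ is reached. This happens at the latest at the first step with $\lambda_j=\lambda_0$.

During step $j$, the total length travelled is at most $H(\lambda_1+\dots+\lambda_j)\le3H\lambda_j$, while $\delta\ge\lambda_j/H$. The concatenated curve is thus a $3H^2$-carrot from $x$ to $y$. Its length $\ell$ is at most $3H^2\delta(y)$.

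Continue along a $J_0$-carrot $\gamma$ in $\mathcal A^+$ from $y$ to $a^+$. We have $t\le J_0\delta(\gamma(t))$, and hence $\delta(y)\le(1+J_0)\delta(\gamma(t))$. Therefore
$$\ell+t\le\big(3H^2(1+J_0)+J_0\big)\,\delta(\gamma(t)).$$
This proves that $J(\Omega^+)\le Q^{CQ}$. Property $T(K)$ and (2.2) are symmetric in the two phases, so the same bound holds for $\Omega^-$. ∎

## 5. Example of a room behind a sieve

In this section we prove Theorem 1.5. We assume $N\ge3$ and write points as $(y,h)\in\mathbb R^{N-1}\times\mathbb R$.

### 5.1. Definition of the set

Let $p=\lfloor\log_2m\rfloor$ and $n=mp$. For $0\le k\le n$, we define a family $\mathcal G_k$ of closed dyadic cubes of side $2^{-k}$ in $\mathbb R^{N-1}$, starting with $\mathcal G_0=\{[0,1]^{N-1}\}$. For $k\ge1$:

- if $m$ does not divide $k$, then $\mathcal G_k$ consists of all children of the cubes of $\mathcal G_{k-1}$;
- if $m$ divides $k$, we keep exactly half of the children of each cube of $\mathcal G_{k-1}$, chosen arbitrarily.

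With $q\in\mathcal G_k$ we associate the cube
$$T_q=\tfrac12q\times[2^{-k-1},2^{-k}]\subset\mathbb R^N.$$
If $\hat q$ is the parent of $q$, the center of $q$ is a vertex of $\frac12\hat q$. Hence $T_q$ and $T_{\hat q}$ meet along an $(N-1)$-dimensional cube of side $2^{-k-2}$.

The half-space with its tree of channels, the room and the openings are, respectively,
$$W=\operatorname{int}\Big(\{h\ge1\}\cup\bigcup_{k=0}^n\bigcup_{q\in\mathcal G_k}T_q\Big),$$
$$T=(0,1)^{N-1}\times(-1,2^{-n-1}),\qquad S=\bigcup_{q\in\mathcal G_n}\operatorname{int}(\tfrac12q)\times\{2^{-n-1}\}.$$
We set
$$\Omega_m=W\cup S\cup T,\qquad E=\mathbb R^N\setminus\overline{\Omega_m}.$$
Each of $W,T,\Omega_m,E$ is the interior of a union of closed dyadic cubes of side $2^{-n-2}$. Their topological and essential boundaries therefore coincide, and $\partial E=\partial\Omega_m$. Since we have halved the family $p$ times,
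$$\mathcal H^{N-1}(S)=2^{1-N}2^{-p}\ge\frac{2^{1-N}}m.\tag{5.1}$$

### 5.2. Area of the boundary and carrots

**Lemma 5.1.** *For every ball, $\mathcal H^{N-1}\big((\partial W\cup\partial T)\cap B(x,r)\big)\le Cm\,r^{N-1}$.*

*Proof.* A cube $q\in\mathcal G_k$ has at most $2^{j(N-1)-\lfloor j/m\rfloor}$ descendants in $\mathcal G_{k+j}$. Summing over $q$ and all its descendants $q'$, we get
$$\sum_{q'}\mathcal H^{N-1}(\partial T_{q'})\le C2^{-k(N-1)}\sum_{j\ge0}2^{-\lfloor j/m\rfloor}\le Cm\,2^{-k(N-1)}.\tag{5.2}$$
The sets $\{h=1\}$ and $\partial T$ contribute at most $Cr^{N-1}$. If $r>1$, we conclude by (5.2) with $k=0$.

Otherwise, choose $k$ with $2^{-k-1}<r\le2^{-k}$. The cubes $T_q$ of generation at least $k$ that meet the ball descend from at most $C$ members of $\mathcal G_k$, so (5.2) controls them. The cubes of earlier generations have side at least $r$ and disjoint interiors. At most $C$ of them meet the ball, and each contributes at most $Cr^{N-1}$. ∎

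**Lemma 5.2.** *From every point of $\partial W$ there is a $C$-carrot in $W$ defined on $[0,\infty)$. The same holds for $E$.*

*Proof.* By the *clearance* of a point we mean its distance to the complement of the open set under consideration. Apart from some straight rays, our curves have three parts:

1. a segment ending at the center of a cube, of side comparable to $2^{-k}$, that contains the starting point and whose interior lies in the open set;
2. for $j=k,k-1,\dots,0$, a piece of length at most $C2^{-j}$ and clearance at least $2^{-j}/C$;
3. a ray, whose clearance after length $t$ is at least $(1+t)/C$.

Such a curve is a $C$-carrot, since the lengths of the pieces are bounded by a geometric series.

*The set $W$.* From a point of $\{h=1\}$, go vertically upwards. From a point of $T_q$, go first to the center of $T_q$. Then go to the center of $T_q\cap T_{\hat q}$, and from there to the center of $T_{\hat q}$. This last polygonal line lies in the interior of $T_q\cup T_{\hat q}$, and up to similarity there is only one such configuration. Its length and clearance are therefore comparable to the side of $q$. Repeat until generation $0$, then go vertically upwards.

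*The set $E$.* It contains
$$E_*=\{h<1\}\setminus\big([0,1]^{N-1}\times[-1,1]\big).$$
From every point of $\overline{E_*}$ there is a straight $\sqrt2$-carrot in $E_*$. Its direction is $-e_N$ if $h\le-1$. Otherwise $y_i\ge1$ or $y_i\le0$ for some $i$, and we take $(e_i-e_N)/\sqrt2$ or $(-e_i-e_N)/\sqrt2$, respectively.

For the remaining points, introduce the grids and heights
$$Y_j=\{y\in[0,1]^{N-1}:\ y_i\in2^{-j}\mathbb Z\text{ for some }i\},\qquad h_j=\tfrac34\,2^{-j}.$$
We have $Y_{j-1}\subset Y_j$, and $Y_j$ is at distance $2^{-j-2}$ from each $\frac12q$ with $q\in\mathcal G_j$.

A point of $\partial E\setminus\overline{E_*}$ belongs, for some $0\le k\le n$, to a closed dyadic cube of side $2^{-k-2}$ whose interior lies in
$$E\cap\big((0,1)^{N-1}\times(2^{-k-1},2^{-k})\big).$$
Go to the center of this cube, then vertically to height $h_k$, and then horizontally to a nearest point of $Y_k\times\{h_k\}$. From the center onwards, the horizontal coordinate stays either within $2^{-k-3}$ of $Y_k$ or in a dyadic cube of side $2^{-k}$ that is not in $\mathcal G_k$. So the clearance is at least $2^{-k-3}$.

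Suppose we are at $(y,h_j)$ with $y\in Y_j$ and $j\ge1$. Keep fixed a coordinate $y_i\in2^{-j}\mathbb Z$. Since $N-1\ge2$, there is another horizontal coordinate, and we move it to a nearest multiple of $2^{-j+1}$. This path stays in $Y_j$ and ends in $Y_{j-1}$. Then go vertically to height $h_{j-1}$. The piece has length at most $2\cdot2^{-j}$ and clearance at least $2^{-j-2}$.

We finally reach a point of $Y_0\times\{3/4\}\subset\overline{E_*}$, with clearance at least $1/4$. From there we follow the straight carrot described above. ∎

### 5.3. Proof that the set is a quasi-minimizer

**Lemma 5.3.** *Let $A\in\{\Omega_m,E\}$, and let $X\subset A$ be bounded and of finite perimeter. Then*
$$\mathcal H^{N-1}(\partial^*X\cap\partial\Omega_m)\le Cm\,P(X,A).$$

*Proof.* Along an infinite carrot, the bounded set $X$ eventually fills less than half of the balls. For $A=E$, the claim thus follows from Lemmas 2.2, 5.1 and 5.2.

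Let $A=\Omega_m$. Write $P_0=P(X,\Omega_m)$, $X_1=X\cap W$ and $X_2=X\cap T$. We apply Lemma 2.2 to $X_1$ twice. First we take $Z=\partial W$ and $M=Cm$. Then we take $Z=S$, which lies in a hyperplane, so that $M=C$. This gives
$$\mathcal H^{N-1}(\partial^*X_1\cap\partial W)\le CmP_0,\qquad\mathcal H^{N-1}(\partial^*X_1\cap S)\le CP_0.\tag{5.3}$$
At a point of $S\cap\partial^*X_2\setminus\partial^*X_1$, the set $X_1$ has density $0$, so the point belongs to $\partial^*X$. As $S\subset\Omega_m$, we obtain
$$\mathcal H^{N-1}(\partial^*X_2\cap S)\le CP_0.\tag{5.4}$$

Let $\alpha=|X_2|/|T|$. The trace of $\chi_{X_2}$ on $\partial T$ is almost everywhere the indicator of $\partial^*X_2$. The box $T$ has sides between $1$ and $2$, so its trace and Poincaré inequalities give
$$\int_{\partial T}|\chi_{\partial^*X_2}-\alpha|\,d\mathcal H^{N-1}\le CP_0.\tag{5.5}$$
Restricting this integral to $S$ and using (5.4), we get $\alpha\,\mathcal H^{N-1}(S)\le CP_0$. By (5.1), $\alpha\le CmP_0$. Using (5.5) again,
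$$\mathcal H^{N-1}(\partial^*X_2\cap\partial T)\le CmP_0.$$
Together with (5.3) this proves the lemma, because
$$\partial^*X\cap\partial\Omega_m\subset(\partial^*X_1\cap\partial W)\cup(\partial^*X_2\cap\partial T).\qquad∎$$

*Proof of Theorem 1.5.* (a) Set $X=\Omega_m\setminus\Omega'$ and $X'=E\cap\Omega'$. At a point of $\partial\Omega_m\setminus\partial^*\Omega'$, the density of $\Omega'$ is $0$ or $1$. The point then belongs to $\partial^*X$ or to $\partial^*X'$, respectively. By Lemma 5.3,
$$\mathcal H^{N-1}(\partial\Omega_m\setminus\partial^*\Omega')\le Cm\big(P(X,\Omega_m)+P(X',E)\big)=Cm\,\mathcal H^{N-1}(\partial^*\Omega'\setminus\partial\Omega_m).$$

(b) Lemma 5.2 provides the exterior ball, and also the interior ball when $z\in\partial W$. If $z\in\partial T$, take the interior ball in $T$ when $r\le4$, and in $\{h>1\}$ when $r>4$.

(c) Take the points $(\frac12,\dots,\frac12,-\frac12)\in T$ and $(\frac12,\dots,\frac12,2)\in W$. The set $\Omega_m\setminus S$ is the disjoint union of the open sets $T$ and $W$, so every curve joining the two points meets $S$. Each point of $S$ is within $2^{-n-2}$ of $\partial\Omega_m$. Finally $2^{-n}\le(2/m)^m$, because $2^p>m/2$. ∎

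## 6. Transfer to Lipschitz boundary conditions

We conclude with the bi-Lipschitz invariance of quasi-minimality, as in [Mac, Section 7]. Here $C$ may depend on $(\mathcal D,\mathcal C,E_0)$, but not on $m$.

*Proof of Theorem 1.4 (ii).* Choose $y_0$ with $(y_0,g(y_0))\in\mathcal C$, and define
$$\Phi(y,h)=\big(y_0+\lambda y,\ g(y_0+\lambda y)+\lambda(h-1)\big).$$
Fix $\lambda>0$ so small that $\Phi([-3,3]^N)\subset\mathcal C$. The map $\Phi$ is a bi-Lipschitz homeomorphism of $\mathbb R^N$ that sends $\{h>1\}$ onto the epigraph of $g$. It preserves essential boundaries and sets of locally finite perimeter, and it changes $\mathcal H^{N-1}$ by at most a factor $C$.

Thus $\Omega=\Phi(\Omega_m)\cap\mathcal D$ is a competitor, and $\Omega^+=\Omega$. Given another competitor, extend it by the epigraph outside $\mathcal D$ and pull it back by $\Phi$. The resulting set differs from $\Omega_m$ by a bounded set. By Theorem 1.5 (a), $\Omega$ is a $C_5m$-Plateau-quasi-minimizer, with $C_5$ independent of $m$.

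The images of the two points in Theorem 1.5 (c) are at distance at least $1/C$ from $\partial\Omega$. Suppose they are joined to a common center by $J$-carrots in $\Omega$. One of these carrots passes, at some time $t$, within $C(2/m)^m$ of $\partial\Omega$. Since it is $1$-Lipschitz, $t\ge1/C$ when $m$ is large. Hence
$$J(\Omega^+)\ge C^{-1}(m/2)^m.$$
Taking $m=\lfloor Q/C_5\rfloor$ gives $\mathcal J(Q)\ge Q^{Q/C}$ for all large $Q$. ∎
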